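\documentclass{ifacconf}

\usepackage{natbib}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}
\def\qed{\hfill $\Box$}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\usig}{\underline{\sigma}}

\begin{document}
\begin{frontmatter}

\title{A Short Pathwise Proof of Joint Chance Constraint Satisfaction for Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A reinforcement learning (RL) controller explores by randomizing its inputs, which may drive the state out of a prescribed safe set. Okawa, Sasaki and Iwane gave a switching control law under which the state is safe at each time with at least a chosen probability $\eta$, provided that an unsafe state can be brought back within $\tau$ steps. Their proof analyzes an auxiliary Markov chain. In this paper, we prove their theorem directly, with the same assumptions, control law and constants. Specifically, we exhibit one fixed polyhedron such that the state is safe whenever the last $\tau$ standardized noise samples lie in it. The samples are independent and each lies in the polyhedron with probability at least $\eta^{1/\tau}$, so the theorem follows by multiplication. Finally, we give an example in which the bound is attained.
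\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Intro}
Reinforcement learning (RL) improves a control law by trying inputs whose effects are not fully known. On a physical plant such trials can violate constraints on the state, and limiting this risk is one of the aims of safe RL \citep{Garcia15}. A natural requirement is that, at each time during learning, all the constraints hold together with probability at least $\eta$. This is called a joint chance constraint.

\cite{Okawa20} meet this requirement for a nonlinear plant of which a linear nominal model and bounds on its error are known. Their controller switches among a Gaussian input with adjusted variance, the zero input, and a recovery sequence of length at most $\tau$. Their main theorem is proved in two stages. The first bounds the probability of leaving the safe set in one step. The second extends this bound to all times through the recurrence equations of a Markov chain with $\tau+1$ states.

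This paper gives a proof in which that chain and its analysis are unnecessary. We observe that, because of the way the variance is adjusted, a single set of standardized noise values is harmless at every safe state and for every policy parameter. Safety at time $k$ then follows, path by path, from an event involving only the last $\tau$ noise samples. Thus we never have to follow the distribution of the state.

The remaining sections proceed as follows. Section~\ref{Prob} sets up the problem. Section~\ref{Main} recalls the control law, proves the theorem and compares the proof with earlier work. Section~\ref{Veri} verifies on an example that the bound is exact, and Section~\ref{Conc} concludes.

\section{Problem Formulation}\label{Prob}
The setting and all five assumptions are those of \cite{Okawa20}. The plant is
\begin{align}
 x_{k+1}=f(x_k)+g(x_k)u_k, \label{eq:plant}
\end{align}
with observed state $x_k\in\mathbb{R}^n$, input $u_k\in\mathbb{R}^m$, and unknown functions $f$ and $g$. All maps are understood to be measurable. For given $H=[h_1,\ldots,h_{n_c}]^\tp\in\mathbb{R}^{n_c\times n}$ and $v\in\mathbb{R}^{n_c}$, the safe set is
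\begin{align}
 \cX:=\{x\in\mathbb{R}^n \mid Hx\preceq v\},
\end{align}
where $\preceq$ is the componentwise order. We write $\cX^{\mathrm{int}}$ for its interior, and the plant starts from $x_0\in\cX$. Given $\eta\in(0.5,1)$, the property to be established for each $k\ge1$ is the joint chance constraint
\begin{align}
 \Pr\{Hx_k\preceq v\}\ge\eta. \label{eq:cc}
\end{align}
The cost minimized by the learner plays no part in this property, so we leave it unspecified.

The first two assumptions describe the prior knowledge of the plant.
\begin{assumption}\normalfont\label{as:model}
A nominal model $x_{k+1}\simeq Ax_k+Bu_k$, with $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$, is available.
\end{assumption}
\begin{assumption}\normalfont\label{as:error}
There are known constants $\bar e_i\in[0,\infty)$ such that the model error
\begin{align}
 e(x,u):=f(x)+g(x)u-Ax-Bu
\end{align}
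satisfies $|e_i(x,u)|\le\bar e_i$ for all $x$, $u$ and $i=1,\ldots,n$.
\end{assumption}

We denote by $\cE:=\{\epsilon\in\mathbb{R}^n\mid \epsilon_i=\pm\bar e_i,\ \forall i\}$ the set of vertices of the error box. The other three assumptions are stated where they are needed.

\section{Main Result}\label{Main}
Subsection~\ref{sec:noexp} describes the inputs that do not explore. Subsection~\ref{sec:gauss} adds the Gaussian input and proves the theorem, and Subsection~\ref{sec:related} discusses related work.

\subsection{Inputs without exploration}\label{sec:noexp}
Inside $\cX$, the controller can fall back on the zero input.
\begin{assumption}\normalfont\label{as:stay}
$f(\cX)\subseteq\cX$.
\end{assumption}

Outside $\cX$, it relies on a recovery sequence.
\begin{assumption}\normalfont\label{as:back}
There is an integer $\tau\ge1$ such that, for every $k\ge1$ and $x_k\notin\cX$, known inputs $u^{back}_k,\ldots,u^{back}_{k+j-1}$ lead to $x_{k+j}\in\cX$ for some $1\le j\le\tau$.
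\end{assumption}

The controller starts this sequence when the state leaves $\cX$ and follows it until the state returns. Hence at most $\tau$ consecutive states lie outside $\cX$.

\subsection{Chance constraint satisfaction with the Gaussian policy}\label{sec:gauss}
Let $\mu_k:=\mu(x_k;w_k)\in\mathbb{R}^m$ be the mean input proposed by the learner. The policy parameter $w_k$ may depend on the past in any way. The last assumption says that the input acts on every constraint.
\begin{assumption}\normalfont\label{as:B}
$h_j^\tp B\ne0$ for $j=1,\ldots,n_c$.
\end{assumption}

With $\Phi$ the standard normal distribution function, put
\begin{align}
 \eta':=1-\frac{1-\eta^{1/\tau}}{n_c},\quad
 r_j:=\|h_j^\tp B\|_2\,\Phi^{-1}(\eta'). \label{eq:r}
\end{align}
Since $0.5<\eta'<1$, each $r_j$ is positive and finite. For $\epsilon\in\cE$, let $\bar x^\epsilon_{k+1}:=Ax_k+B\mu_k+\epsilon$. We call time $k$ \emph{exploratory} if $x_k\in\cX$ and $\bar x^\epsilon_{k+1}\in\cX^{\mathrm{int}}$ for all $\epsilon\in\cE$. At such a time,
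\begin{align}
 \usig_k:=\min_{j,\epsilon}\frac{v_j-h_j^\tp\bar x^\epsilon_{k+1}}{r_j}>0. \label{eq:sigma}
\end{align}
The control law of \cite{Okawa20} is
\begin{align}
 u_k=\begin{cases}
  \mu_k+\usig_k z_k & \text{if $k$ is exploratory},\\
  0 & \text{else if } x_k\in\cX,\\
  u_k^{back} & \text{otherwise},
 \end{cases}\label{eq:law}
\end{align}
where $z_0,z_1,\ldots$ are independent $\cN(0,I_m)$ vectors. A fresh $z_k$ is drawn at \emph{every} time and is discarded if that time is not exploratory. The original paper writes the first case as $u_k\sim\cN(\mu_k,\usig_k^2I_m)$, which is the same law in different notation (see Appendix~\ref{app}).

The proof rests on the polyhedron
\begin{align}
 \cZ:=\{z\in\mathbb{R}^m\mid h_j^\tp Bz\le r_j,\ j=1,\ldots,n_c\}.
\end{align}
It does not depend on the time, the state or the policy parameter, and it has the following deterministic property.

\begin{lemma}\label{lem:step}
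Let Assumptions~\ref{as:model}--\ref{as:B} hold and let $u_k$ be given by \eqref{eq:law}. If $x_k\in\cX$ and $z_k\in\cZ$, then $x_{k+1}\in\cX$.
\end{lemma}
\begin{pf}
If $k$ is not exploratory, then $x_{k+1}=f(x_k)\in\cX$ by Assumption~\ref{as:stay}. Otherwise, fix $j$ and take $\epsilon\in\cE$ whose signs match those of $h_j$. Assumption~\ref{as:error} gives $h_j^\tp e(x_k,u_k)\le h_j^\tp\epsilon$, and so
\begin{align*}
 h_j^\tp x_{k+1}
 &\le h_j^\tp\bar x^\epsilon_{k+1}+\usig_k h_j^\tp Bz_k\\
 &\le h_j^\tp\bar x^\epsilon_{k+1}+\usig_k r_j\ \le\ v_j,
\end{align*}
where the last two steps use $z_k\in\cZ$ and \eqref{eq:sigma}.\qed
\end{pf}

We can now prove Theorem~1 of \cite{Okawa20}.

\setcounter{thm}{0}
\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:model}--\ref{as:B} and the control law \eqref{eq:law}, the joint chance constraint \eqref{eq:cc} holds for every $k\ge1$.
\end{thm}
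\begin{pf}
For each $t$ and $j$, the variable $h_j^\tp Bz_t/\|h_j^\tp B\|_2$ is standard normal, so $\Pr\{h_j^\tp Bz_t>r_j\}=1-\eta'$. The union bound gives
\begin{align}
 \Pr\{z_t\in\cZ\}\ge1-n_c(1-\eta')=\eta^{1/\tau}. \label{eq:mass}
\end{align}
Let $s:=\max\{0,k-\tau\}$. At least one of $x_s,\ldots,x_k$ lies in $\cX$, because this list contains either $x_0$ or $\tau+1$ consecutive states (Assumption~\ref{as:back}). Applying Lemma~\ref{lem:step} from that state onward, we obtain on every sample path
\begin{align}
 z_s,\ldots,z_{k-1}\in\cZ\ \Longrightarrow\ x_k\in\cX. \label{eq:path}
\end{align}
These $k-s\le\tau$ samples are independent, and therefore
\begin{align*}
 \Pr\{x_k\in\cX\}\ge\prod_{t=s}^{k-1}\Pr\{z_t\in\cZ\}\ge\eta^{(k-s)/\tau}\ge\eta.
\end{align*}
This is \eqref{eq:cc}.\qed
\end{pf}

\begin{rem}\normalfont
The time of the safe state among $x_s,\ldots,x_k$ is random and depends on the noise. This causes no difficulty, since we never condition on it. It serves only to check \eqref{eq:path}, whose left-hand side has deterministic indices. This is the reason for drawing $z_t$ even when it is not used.
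\end{rem}

\begin{rem}\normalfont
If $z_k,\ldots,z_{k+L-1}$ also lie in $\cZ$, Lemma~\ref{lem:step} keeps the state safe for $L$ more steps. The same proof thus gives
\begin{align*}
 \Pr\{x_k,\ldots,x_{k+L}\in\cX\}\ge\eta^{1+L/\tau}
\end{align*}
for all $k\ge1$ and $L\ge0$.
\end{rem}

\subsection{Comparison with related work}\label{sec:related}
The closest work is \cite{Okawa20}, to which the control law and the theorem are due. The worst-case vertex, the Gaussian quantile and the union bound used above also come from their one-step estimate (their Lemma~2 and Appendix~B, combined with Bonferroni's inequality). They record that estimate as a lower bound on a transition probability. We keep instead the set $\cZ$ that produces it.

This change removes their second stage (their Lemma~1 and Appendix~A). There, each time is labeled by the number of steps since the last safe state, and the labels are modeled as a Markov chain with a fixed transition matrix. The $\tau+1$ coupled recurrences for its distribution are reduced to a single recurrence of order $\tau+1$. Its coefficients sum to one, which permits a strong induction. Here the implication \eqref{eq:path} replaces all of these steps. It also avoids having to justify the Markov model. That point is not automatic, because the probability of leaving $\cX$ depends on $x_k$ and $w_k$, which the label does not record; see the end of Section~\ref{Veri}.

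The later paper of \cite{Okawa22} allows Gaussian disturbances and a recovery sequence that succeeds with probability at least $\xi<1$. It retains the two stages: a one-step probability bound $p$ is followed by a separate lemma giving $\xi^kp^\tau$ at time $k$. We do not treat that extension.

The general devices behind our argument are well known. Writing a Gaussian sample as its mean plus scaled standard noise is called reparameterization in machine learning \citep{Kingma14}. Securing a chance constraint through robustness over a fixed set of large probability is common in stochastic optimization; see, for example, \cite{Margellos14}. Using a finite block of noise samples to control the present regardless of the earlier past is in the spirit of renovating events \citep{Borovkov92}. Our contribution is the observation that \eqref{eq:law} admits such a fixed set and such a block, which reduces the theorem to \eqref{eq:mass} and \eqref{eq:path}.

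\section{Analytical Verification}\label{Veri}
This section shows that the short proof loses nothing in the worst case, for any $\eta$ and $\tau$. It is not needed for Theorem~\ref{thm:main}.

\subsection{Verification condition}
Take $n=m=n_c=1$, the plant $x_{k+1}=u_k$, the safe set $\cX=(-\infty,1]$ with $h_1=v_1=1$, and $x_0=0$. Use the exact model $A=0$, $B=1$, $\bar e_1=0$. Let the recovery sequence consist of $\tau-1$ inputs equal to $2$ followed by one input equal to $0$, so that it takes all $\tau$ of the permitted steps. Assumptions~\ref{as:model}--\ref{as:B} hold. Finally, let $\mu(x;w)=w$ and $w_k=0$ for all $k$.

\subsection{Verification result}
Every time $k$ with $x_k\in\cX$ is exploratory, and $x_{k+1}=z_k/r_1$ is then safe exactly when $z_k\in\cZ=(-\infty,r_1]$. Suppose that some of $z_0,\ldots,z_{\tau-1}$ lie outside $\cZ$, and let $z_t$ be the first. Then $x_{t+1},\ldots,x_{t+\tau}$ are all unsafe, and $x_\tau$ is among them. Hence \eqref{eq:path} is an equivalence at $k=\tau$, and
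\begin{align*}
 \Pr\{x_\tau\in\cX\}=\Phi(r_1)^\tau=\eta.
\end{align*}

The same plant illustrates the point about the Markov model. If we take $w_0=0$ and $w_1=2$ instead, then time $0$ is exploratory and time $1$ is not. The probability of passing from a safe state to a safe state is $\eta^{1/\tau}$ at time $0$ and $1$ at time $1$. No fixed transition matrix describes this process, whereas the proof in Section~\ref{Main} covers it unchanged.

\section{Conclusion and Future Work}\label{Conc}
We proved the safety theorem of \cite{Okawa20} from one deterministic implication and the independence of at most $\tau$ noise samples. The proof applies to any rule for updating the policy from past data, and its bound is attained in an example.

The distribution of the noise enters only through \eqref{eq:mass}. Any independent exploration noise that gives $\cZ$ probability at least $\eta^{1/\tau}$ therefore enjoys the same guarantee. Which of these distributions makes learning fastest is a question for further study.

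\begin{thebibliography}{9}

\bibitem[{Borovkov and Foss(1992)}]{Borovkov92}
Borovkov, A.A. and Foss, S.G. (1992).
Stochastically recursive sequences and their generalizations.
\emph{Siberian Advances in Mathematics}, 2(1), 16--81.

\bibitem[{Garc\'{\i}a and Fern\'andez(2015)}]{Garcia15}
Garc\'{\i}a, J. and Fern\'andez, F. (2015).
A comprehensive survey on safe reinforcement learning.
\emph{Journal of Machine Learning Research}, 16, 1437--1480.

\bibitem[{Kingma and Welling(2014)}]{Kingma14}
Kingma, D.P. and Welling, M. (2014).
Auto-encoding variational Bayes.
In \emph{International Conference on Learning Representations}.

\bibitem[{Margellos et~al.(2014)}]{Margellos14}
Margellos, K., Goulart, P., and Lygeros, J. (2014).
On the road between robust optimization and the scenario approach for chance constrained optimization problems.
\emph{IEEE Transactions on Automatic Control}, 59(8), 2258--2263.

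\bibitem[{Okawa et~al.(2020)}]{Okawa20}
Okawa, Y., Sasaki, T., and Iwane, H. (2020).
Automatic exploration process adjustment for safe reinforcement learning with joint chance constraint satisfaction.
In \emph{21st IFAC World Congress}. arXiv:2103.03656.

\bibitem[{Okawa et~al.(2022)}]{Okawa22}
Okawa, Y., Sasaki, T., Yanami, H., and Namerikawa, T. (2022).
Safe exploration method for reinforcement learning under existence of disturbance.
In \emph{ECML PKDD 2022}, LNAI 13716. arXiv:2209.15452.

\end{thebibliography}

\appendix
\section{Representation of Gaussian policy}\label{app}
For completeness, we check the standard fact that writing the Gaussian input as in \eqref{eq:law} loses no generality. Suppose only that, at an exploratory time $k$, the law of $u_k$ given the history up to and including $(x_k,w_k)$ is $\cN(\mu_k,\usig_k^2I_m)$. At such a time define $z_k:=(u_k-\mu_k)/\usig_k$. At any other time let $z_k$ be the $k$th term of an auxiliary sequence of independent $\cN(0,I_m)$ vectors, independent of the whole closed loop. The history determines which case occurs. In both cases, the law of $z_k$ given the history and $z_0,\ldots,z_{k-1}$ is $\cN(0,I_m)$. Thus $z_0,z_1,\ldots$ are independent standard normal vectors, and \eqref{eq:law} holds.

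\end{document}
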